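# The exact step size limit of the basic primal-dual splitting scheme for composite monotone inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Yang, Bai and Cao introduced a basic primal-dual splitting scheme in which three auxiliary points are formed from past primal iterates. It contains the Chambolle–Pock and golden ratio algorithms. It also contains their own algorithm, whose step sizes may satisfy $\tau\sigma\|K\|^2\approx4$. We ask how large this product can be for the best choice of the auxiliary points. Let $\eta\in(0,2)$ be the relaxation parameter. For general monotone inclusions the limit is exactly $2/\eta$. Below it, an explicit choice converges. Above it, every choice produces unbounded dual iterates on some problem, even if the choice is nonlinear, varies with time and has unlimited memory. If the primal operator is a subdifferential, there is no limit. An explicit choice with a fixed number of stored vectors then converges for arbitrarily large prescribed step sizes, without decreasing $\eta$ and without extra operator evaluations.

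**Keywords:** primal-dual splitting · composite monotone inclusion · convex combination · step size · resisting oracle

## 1 Introduction

Let $\mathcal H,\mathcal G$ be real Hilbert spaces, let $A:\mathcal H\rightrightarrows\mathcal H$ and $B:\mathcal G\rightrightarrows\mathcal G$ be maximally monotone, and let $K:\mathcal H\to\mathcal G$ be bounded and linear with $L:=\|K\|>0$. We consider the inclusion $0\in A(x)+K^*B(Kx)$. Its set of primal-dual solutions is
$$\Omega:=\{(x^\star,y^\star)\mid -K^*y^\star\in A(x^\star),\ y^\star\in B(Kx^\star)\}.$$
The case $A=\partial g$, $B=\partial f$ corresponds to minimizing $g(x)+f(Kx)$. Throughout, $f$ and $g$ are proper, closed and convex.

Chang, Yang, Bai and Cao [8, Section 3.1] proposed the following basic scheme of primal-dual splitting algorithms (PDSAs). Given step sizes $\tau,\sigma>0$, a relaxation parameter $\eta>0$ and a starting point $(x_0,y_0)$, it computes, for $n\ge1$,
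$$
\begin{aligned}
x_n&=J_{\tau A}(v_n-\tau K^*y_{n-1}),\\
w_n&=J_{B/\sigma}(y_{n-1}/\sigma+K\omega_n),\\
y_n&=y_{n-1}+\eta\sigma(Kz_n-w_n).
\end{aligned}\tag{1.1}
$$
Here $J_A=(I+A)^{-1}$. The point $v_n$ is formed from $x_0,\dots,x_{n-1}$, and the points $z_n,\omega_n$ from $x_0,\dots,x_n$. We call a prescription for these three points a *rule*, and we write
$$\gamma:=\tau\sigma,\qquad \kappa:=\eta\gamma L^2 .$$

### 1.1 Related work

The Chambolle–Pock algorithm [5] takes $\eta=1$, $v_n=x_{n-1}$ and $z_n=\omega_n=2x_n-x_{n-1}$. It converges when $\gamma L^2<1$, and Vũ [19] extended it to inclusions.

For convex problems and $\eta=1$, several rules admit larger steps. He, Ma, Xu and Yuan [11] reached $4/3$ with a correction step. Banert, Upadhyaya and Giselsson [2] obtained $4/(1+2\vartheta)$ for an extrapolation parameter $\vartheta>1/2$, and Upadhyaya [18] treated $\vartheta\le1/2$. Chang and Yang [6, 7] used a convex combination step to reach $(1+\sqrt5)/2$ and then $4(\sqrt2-1)$.

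The algorithm of [8] is the rule
$$v_n=(1-\theta)v_{n-1}+\theta x_{n-1},\qquad z_n=x_n+\tfrac\theta\eta(x_n-v_n),\qquad \omega_n=x_n,\tag{1.2}$$
with $\theta,\eta\in(0,2)$. It converges for monotone inclusions when $\gamma L^2<(2-\theta)(2-\eta)$. All the conditions listed so far imply $\kappa<2$.

For $K=I$, Ryu [17] and Nilsson, Åkerman and Giselsson [16] classified the convergent resolvent splittings that store one vector. In [16], unequal resolvent step sizes become admissible as soon as the first operator is a subdifferential. This is the closest precedent for the different roles of $A$ and $B$ below. The iteration of [16] is (1.1) with $v_n=0$, $z_n=x_n$ and $\omega_n=(1+1/\gamma)x_n$, and its exact parameter region reads $\eta<2$, $\kappa<2$.

Projective splitting [1] allows arbitrary step sizes. It is not of the form (1.1), because its primal update also uses the output of the second resolvent.

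### 1.2 Motivation and contributions

The results above concern particular rules, or families with a few parameters. They do not say how far a better rule could go. We therefore ask:

> For given $\eta$, what is the supremum of the values of $\tau\sigma\|K\|^2$ for which *some* rule makes (1.1) converge?

To our knowledge this question has not been considered. The answer, for $\eta\in(0,2)$, is Theorem 5.2:

| | $B$ maximally monotone | $B=\partial f$ |
|---|---|---|
| $A$ maximally monotone | $2/\eta$ | $2/\eta$ |
| $A=\partial g$ | $+\infty$ | $+\infty$ |

It rests on three results.

(i) Changing only $\omega_n$ in (1.2) enlarges the condition of [8] to $\gamma L^2<4/(2\theta+2\eta-\theta\eta)$. This bound tends to $2/\eta$ as $\theta\downarrow0$.

(ii) If $\kappa>2$, then every rule admits a problem on which $\|y_n\|$ grows at least like $n^{1-2/\kappa}$. We assume neither linearity, continuity, stationarity nor bounded memory of the rule.

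(iii) If $A=\partial g$, a further convex combination step with weight $\varepsilon\in(0,1]$ multiplies the bound in (i) by $1/\varepsilon$. We know of no earlier instance of (1.1) that converges on all convex problems with $\kappa>2$.

### 1.3 Organization

Section 2 gives definitions and a lemma on averaged sequences. Section 3 presents the algorithm behind (i) and (iii), and Section 4 proves its convergence and rates. Section 5 proves (ii). Section 6 treats the borderline $\kappa=2$ for stationary linear rules, the sharpness of the growth rate, and step size schedules. Section 7 concludes.

## 2 Preliminaries

For a self-adjoint operator $S$, write $\langle x,x'\rangle_S=\langle x,Sx'\rangle$ and $\|x\|_S^2=\langle x,Sx\rangle$. A sequence is *in $\ell^2$* if its squared norms are summable. The indicator function of a set $C$ is $\iota_C$.

**Definition 2.1 (Rule).** A rule is a sequence of maps
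$$(x_0,\dots,x_{n-1})\mapsto v_n,\qquad (x_0,\dots,x_n)\mapsto(z_n,\omega_n),\qquad n\ge1 .$$
The maps are arbitrary. They may depend on $K,\tau,\sigma,\eta,y_0$, but not on $A,B$. A rule *converges on a class* $\mathcal C$ of pairs $(A,B)$ if $(x_n,y_n)$ converges weakly to a point of $\Omega$ for every starting point and every pair in $\mathcal C$ with $\Omega\ne\emptyset$.

**Definition 2.2 (Step size limit).** $\Gamma(\mathcal C,\eta)$ is the supremum of the numbers $\Gamma$ with the following property: for all $\mathcal H,\mathcal G,K,\tau,\sigma$ with $\gamma L^2\le\Gamma$, some rule converges on $\mathcal C$.

**Remark 2.1.** Only $\eta<2$ is of interest. Take $A=\partial\iota_{\{0\}}$ and $B\equiv b$, so that $\Omega=\{(0,b)\}$ and $x_n=0$ for $n\ge1$. Then
$$y_n-b=(1-\eta)(y_{n-1}-b)+\eta\sigma K(z_n-\omega_n),$$
and the last term does not depend on $b$. Convergence for two different values of $b$ forces $|1-\eta|<1$.

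We use three standard facts [3, 4].

- **(F1)** Every nonempty monotone subset of $\mathcal H\times\mathcal H$ lies in the graph of a maximally monotone operator.
- **(F2)** The operator $(x,y)\mapsto(A(x)+K^*y)\times(B^{-1}(y)-Kx)$ is maximally monotone with zero set $\Omega$. Its graph is sequentially closed in the weak $\times$ strong topology.
- **(F3)** (Opial's lemma.) Suppose that the distance from a sequence to each point of a nonempty set $C$ converges, and that all its weak sequential cluster points lie in $C$. Then the sequence converges weakly to a point of $C$.

Fix $\varepsilon\in(0,1]$ and put $\mu:=(1-\varepsilon)/\varepsilon$. For any sequence $\{\xi_n\}$ define
$$\tilde\xi_n:=\xi_n+\mu(\xi_n-\xi_{n-1}),\qquad\text{equivalently}\qquad \xi_n=(1-\varepsilon)\xi_{n-1}+\varepsilon\tilde\xi_n .\tag{2.1}$$

The next lemma shows that monotonicity survives, up to a telescoping term, when both arguments are transformed by (2.1). For a subdifferential it also survives when only one argument is transformed. Inequalities of this kind are familiar as Zames–Falb multipliers [21, 14], and from accelerated proximal methods [10].

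**Lemma 2.1.**

(i) If $\{\tilde\xi_n-\tilde\xi_{n-1}\}$ is in $\ell^2$, then so is $\{\xi_n-\tilde\xi_n\}$.

(ii) Let $b_n\in B(w_n)$, $b^\star\in B(w^\star)$ and $\beta_n:=\langle w_n-w^\star,b_n-b^\star\rangle$. Then
$$\langle\tilde w_n-w^\star,\tilde b_n-b^\star\rangle\ge\beta_n+\mu(\beta_n-\beta_{n-1}).$$

(iii) Let $a_n\in\partial g(x_n)$ and $a^\star\in\partial g(x^\star)$. Put $\alpha_n:=\langle x_n-x^\star,a_n-a^\star\rangle$ and $d_n:=g(x^\star)-g(x_n)+\langle a_n,x_n-x^\star\rangle$. Then $0\le d_n\le\alpha_n$ and
$$\langle x_n-x^\star,\tilde a_n-a^\star\rangle\ge\alpha_n+\mu(d_n-d_{n-1}).$$

*Proof.* (i) The difference $e_n=\xi_n-\tilde\xi_n$ satisfies $e_n=(1-\varepsilon)\big(e_{n-1}-(\tilde\xi_n-\tilde\xi_{n-1})\big)$. Convolution with a summable geometric sequence preserves $\ell^2$.

(ii) The left side minus the right side equals $\mu(1+\mu)\langle w_n-w_{n-1},b_n-b_{n-1}\rangle\ge0$.

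(iii) The bounds on $d_n$ are the subgradient inequalities at $x_n$ and $x^\star$. In the last assertion, the left side minus the right side equals
$$\mu\big(g(x_n)-g(x_{n-1})-\langle a_{n-1},x_n-x_{n-1}\rangle\big)\ge0.\qquad\square$$

## 3 A new PDSA and its properties

### 3.1 The algorithm

For $\theta,\eta\in(0,2)$ define
$$c:=\theta+\eta-\tfrac12\theta\eta=2-\tfrac12(2-\theta)(2-\eta)\in(0,2).\tag{3.1}$$

---

**Algorithm 3.1 (PDSA with two layers of convex combination).**

*Step 0.* Choose $\tau,\sigma>0$, $\theta,\eta\in(0,2)$ and $\varepsilon\in(0,1]$ such that
$$\varepsilon c\,\gamma L^2<2.\tag{3.2}$$
Choose $x_0,y_0$. Set $s_0=v_0=z_0=\omega_0=x_0$ and $n=1$.

*Step 1.* Compute
$$
\begin{aligned}
s_n&=(1-\theta)s_{n-1}+\theta x_{n-1},\\
v_n&=s_n+(1-\varepsilon)(v_{n-1}-x_{n-1}),\\
x_n&=J_{\tau A}(v_n-\tau K^*y_{n-1}),\\
z_n&=(1-\varepsilon)z_{n-1}+\varepsilon\big(x_n+\tfrac\theta\eta(x_n-s_n)\big),\\
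\omega_n&=(1-\varepsilon)\omega_{n-1}+\varepsilon\big(x_n+(c-1)(x_n-s_n)\big),
\end{aligned}
$$
and then $w_n,y_n$ by (1.1).

*Step 2.* Increase $n$ by one and go to Step 1.

---

The vectors $Ks_n$, $Kz_n$ and $K\omega_n$ can be updated recursively from $Kx_n$. Each iteration therefore evaluates $K$, $K^*$ and the two resolvents once.

**Remark 3.1.** For $\varepsilon=1$ we have $v_n=s_n$, and the algorithm differs from (1.2) only in $\omega_n$. It is then a prediction-correction method of the kind studied in [12, 13]. For $\varepsilon=\theta=\eta=1$ it is the method of [11] with extrapolation parameter $1/2$, and (3.2) is the bound $4/3$ proved there. In general,
$$\frac2c-(2-\theta)(2-\eta)=\frac{2(c-1)^2}{c}.$$
Thus (3.2) is strictly weaker than the condition of [8] unless $c=1$, in which case the two algorithms coincide.

### 3.2 An energy identity

By (1.1), for $n\ge1$,
$$
\begin{aligned}
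a_n&:=(v_n-x_n)/\tau-K^*y_{n-1}\in A(x_n),\\
b_n&:=y_{n-1}+\sigma(K\omega_n-w_n)\in B(w_n).
\end{aligned}\tag{3.3}
$$
For $n\ge2$, using the notation (2.1), put
$$p_n:=x_n-s_n,\qquad r_n:=Kx_n-\tilde w_n,\qquad u_n:=\tilde y_{n-1}-\sigma Ks_n .$$
The algorithm is designed so that the transformed sequences obey relations in which $\tau$ is replaced by $\varepsilon\tau$.

**Lemma 3.1.** For $n\ge2$,
$$\tilde a_n=-\frac{p_n}{\varepsilon\tau}-K^*\tilde y_{n-1},\qquad \tilde b_n=\tilde y_{n-1}+\sigma\big(r_n+(c-1)Kp_n\big),\tag{3.4}$$
$$s_{n+1}=s_n+\theta p_n,\qquad u_{n+1}=u_n+\eta\sigma r_n .\tag{3.5}$$

*Proof.* Step 1 gives
$$(v_n-x_n)-(1-\varepsilon)(v_{n-1}-x_{n-1})=-p_n,\qquad \tilde z_n=x_n+\tfrac\theta\eta p_n,\qquad\tilde\omega_n=x_n+(c-1)p_n .$$
Applying the linear transform (2.1) to (3.3) yields (3.4). Applying it to the last line of (1.1) yields $\tilde y_n=\tilde y_{n-1}+\eta\sigma r_n+\theta\sigma Kp_n$. Together with the update of $s_n$, this gives (3.5). $\square$

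Define
$$S:=\frac1{\varepsilon\tau}I-(c-1)\sigma K^*K,\qquad Q:=\frac1{\varepsilon\tau}I-\frac c2\sigma K^*K .$$
By (3.2), $Q\succeq\rho I$ for some $\rho>0$. Since $c<2$, we also have $S\succeq Q$. For $(x^\star,y^\star)\in\Omega$ let $u^\star:=y^\star-\sigma Kx^\star$ and
$$
\begin{aligned}
E_n&:=\tfrac1\theta\|s_n-x^\star\|_S^2+\tfrac1{\eta\sigma}\|u_n-u^\star\|^2,\\
D_n&:=\langle x_n-x^\star,\tilde a_n+K^*y^\star\rangle+\langle\tilde w_n-Kx^\star,\tilde b_n-y^\star\rangle,\\
R_n&:=(2-\theta)\|p_n\|_Q^2+(2-\eta)\sigma\big\|r_n-\tfrac{2-\theta}2Kp_n\big\|^2 .
\end{aligned}
$$

**Proposition 3.1.** For $n\ge2$ we have $E_{n+1}+2D_n+R_n=E_n$.

*Proof.* Insert (3.4) and $\tilde w_n-Kx^\star=K(x_n-x^\star)-r_n$ into $D_n$. This gives
$$D_n=-\langle x_n-x^\star,p_n\rangle_S-\langle\tilde y_{n-1}-y^\star-\sigma K(x_n-x^\star),r_n\rangle-(c-1)\sigma\langle Kp_n,r_n\rangle-\sigma\|r_n\|^2 .$$
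Since $x_n=s_n+p_n$, it follows that
$$D_n=-\langle s_n-x^\star,p_n\rangle_S-\langle u_n-u^\star,r_n\rangle-\|p_n\|_S^2+(2-c)\sigma\langle Kp_n,r_n\rangle-\sigma\|r_n\|^2 .$$
By (3.5),
$$E_{n+1}-E_n=2\langle s_n-x^\star,p_n\rangle_S+2\langle u_n-u^\star,r_n\rangle+\theta\|p_n\|_S^2+\eta\sigma\|r_n\|^2 .$$
Combining the last two equations and using $2(2-c)=(2-\theta)(2-\eta)$, we obtain
$$E_n-E_{n+1}-2D_n=(2-\theta)\|p_n\|_S^2-(2-\theta)(2-\eta)\sigma\langle Kp_n,r_n\rangle+(2-\eta)\sigma\|r_n\|^2 .$$
The right side equals $R_n$, because $S-Q=\frac14(2-\theta)(2-\eta)\sigma K^*K$. $\square$

## 4 Convergence analysis of Algorithm 3.1

### 4.1 Convergence

**Theorem 4.1.** Let $A,B$ be maximally monotone with $\Omega\neq\emptyset$. Assume that $\varepsilon=1$ or that $A=\partial g$. Then Algorithm 3.1 has the following properties.

(a) The residuals $\mathrm{res}_n:=\|a_n+K^*b_n\|^2+\|w_n-Kx_n\|^2$ are summable. In particular, $\min_{n\le N}\mathrm{res}_n=o(1/N)$.

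(b) The sequence $(x_n,y_n)$ converges weakly to a point of $\Omega$.

*Proof.* Fix $(x^\star,y^\star)\in\Omega$ and put
$$\alpha_n:=\langle x_n-x^\star,a_n+K^*y^\star\rangle\ge0,\qquad\beta_n:=\langle w_n-Kx^\star,b_n-y^\star\rangle\ge0 .$$
If $\varepsilon=1$, then $D_n=\alpha_n+\beta_n$, and we set $h_n:=0$. Otherwise we set $h_n:=d_n+\beta_n$ and apply Lemma 2.1(ii) and (iii). In both cases
$$0\le h_n\le\alpha_n+\beta_n,\qquad D_n\ge\alpha_n+\beta_n+\mu(h_n-h_{n-1}).$$
Proposition 3.1 therefore gives, for $n\ge2$,
$$E_{n+1}+2\mu h_n+2(\alpha_n+\beta_n)+R_n\le E_n+2\mu h_{n-1}.\tag{4.1}$$
Hence $E_n+2\mu h_{n-1}$ converges, and
$$\sum_n(\alpha_n+\beta_n)<\infty,\qquad\sum_nR_n<\infty.\tag{4.2}$$
In particular $h_n\to0$. Thus $E_n$ converges for every $(x^\star,y^\star)\in\Omega$.

(a) By (4.2), $\{p_n\}$ and $\{r_n\}$ are in $\ell^2$. By (3.5), so are the increments of $s_n$ and $u_n$. The same then holds for the increments of
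$$x_n=s_n+p_n,\qquad\tilde y_{n-1}=u_n+\sigma Ks_n,\qquad\tilde w_n=Kx_n-r_n,$$
and, by (3.4), for those of $\tilde a_n$ and $\tilde b_n$. Lemma 2.1(i) shows that
$$y_n-\tilde y_n,\quad w_n-\tilde w_n,\quad a_n-\tilde a_n,\quad b_n-\tilde b_n\quad\text{are in }\ell^2.\tag{4.3}$$
By (3.4), $\tilde a_n+K^*\tilde b_n$ is in $\ell^2$, and so is $\tilde w_n-Kx_n=-r_n$. Together with (4.3), this proves summability. The rate follows by summing over $N/2<n\le N$.

(b) By (3.4) and (4.3), the three sequences
$$(x_n,y_n),\qquad(x_n,b_n),\qquad(s_n,\tilde y_{n-1})$$
differ by sequences that tend to zero in norm. The value at $(x_n,b_n)$ of the operator in (F2) contains $(a_n+K^*b_n,\,w_n-Kx_n)$, which tends to zero by (a). So all weak sequential cluster points of the three sequences lie in $\Omega$.

Moreover, $E_n$ is the squared distance from $(s_n,\tilde y_{n-1})$ to $(x^\star,y^\star)$ in the equivalent Hilbert norm
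$$(x,y)\mapsto\big(\tfrac1\theta\|x\|_S^2+\tfrac1{\eta\sigma}\|y-\sigma Kx\|^2\big)^{1/2}.$$
Applying (F3) in this norm completes the proof. $\square$

### 4.2 Convergence rate for composite convex optimization

**Theorem 4.2.** Let $A=\partial g$, $B=\partial f$ and $(x^\star,y^\star)\in\Omega$. Let $\hat x_N,\hat w_N$ be the averages of $x_n,w_n$ over $1\le n\le N$. Then
$$\|K\hat x_N-\hat w_N\|=O(1/N),\qquad |g(\hat x_N)+f(\hat w_N)-g(x^\star)-f(Kx^\star)|=O(1/N).$$

*Proof.* By (2.1) and (3.5),
$$\sum_{n=2}^N(Kx_n-w_n)=\frac{u_{N+1}-u_2}{\eta\sigma}+\mu(w_N-w_1).$$
The right side is bounded by Theorem 4.1 and its proof. This gives the first estimate.

The function
$$\Psi(x,w):=g(x)+f(w)-g(x^\star)-f(Kx^\star)+\langle y^\star,Kx-w\rangle$$
is convex and nonnegative. The subgradient inequalities at $x_n$ and $w_n$ give $\Psi(x_n,w_n)\le\alpha_n+\beta_n$. Jensen's inequality and (4.2) now yield $\Psi(\hat x_N,\hat w_N)=O(1/N)$. The second estimate follows from this and the first. $\square$

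## 5 A step size barrier for all rules

If $B$ encodes a constraint $Kx=Kx^\star$, then (1.1) subtracts $\eta\sigma Kx^\star$ from the dual iterate at every step. To keep $y_n$ bounded, the rule must cancel this drift. After $n$ steps it must therefore know $Kx^\star$ to accuracy $O(1/n)$. We construct an operator $A$ whose resolvent reveals $x^\star$ only to accuracy $n^{-2/\kappa}$.

The construction is a resisting oracle in the sense of Nemirovsky and Yudin [15]. Its main step adapts the averaging argument behind the monotone extension theorem of Debrunner and Flor [9], with the new point confined to a prescribed subspace.

Given vectors $x_k,q_k\in\mathcal H$ and real numbers $T_k$, define
$$M_n(\xi):=\{(\xi,0)\}\cup\{(x_k,\ q_k-x_k+T_k\xi)\mid1\le k\le n\}.$$

**Lemma 5.1.** Let $U\subset W$ be finite-dimensional subspaces of $\mathcal H$ with $x_1,\dots,x_{n-1},q_1,\dots,q_n\in U$. Let $1<T_1\le\dots\le T_n$. Suppose that $M_{n-1}(\xi)$ is monotone and that
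$$(T_n+1)\operatorname{dist}(\xi,W)\le(T_n-1)\operatorname{dist}(\xi,U).\tag{5.1}$$
Then there is $x_n\in W$ such that $M_n(\xi)$ is monotone.

*Proof.* Write $(\mathsf x_0,\mathsf a_0)=(\xi,0)$ and $(\mathsf x_k,\mathsf a_k)=(x_k,q_k-x_k+T_k\xi)$ for $1\le k<n$. Put $r=q_n+T_n\xi$ and
$$\phi_k(x):=\langle x-\mathsf x_k,\ r-x-\mathsf a_k\rangle,\qquad 0\le k<n .$$
We need a point of $W$ at which all $\phi_k$ are nonnegative.

Each $\phi_k$ is a strongly concave quadratic, so $\min_k\phi_k$ attains its maximum over $W$ at some point $x_n$. The optimality condition provides weights $\lambda_k\ge0$, with sum one and supported on the active indices, such that $x_n$ also maximizes $\sum_k\lambda_k\phi_k$ over $W$. Thus
$$\min_k\phi_k(x_n)=\max_{x\in W}\sum_k\lambda_k\phi_k(x).\tag{5.2}$$

Let $\bar x=\sum_k\lambda_k\mathsf x_k$ and $\bar a=\sum_k\lambda_k\mathsf a_k$. Monotonicity gives
$$\sum_k\lambda_k\langle\mathsf x_k,\mathsf a_k\rangle-\langle\bar x,\bar a\rangle=\tfrac12\sum_{j,k}\lambda_j\lambda_k\langle\mathsf x_j-\mathsf x_k,\mathsf a_j-\mathsf a_k\rangle\ge0 .$$
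Consequently,
$$\sum_k\lambda_k\phi_k(x)\ge\langle x-\bar x,\ r-\bar a-x\rangle=\tfrac14\|r-\bar a-\bar x\|^2-\big\|x-\tfrac12(r-\bar a+\bar x)\big\|^2 .\tag{5.3}$$

Now $\bar x\in\lambda_0\xi+U$ and $r-\bar a\in T\xi+U$, where
$$T:=T_n-\sum_{k\ge1}\lambda_kT_k\ge\lambda_0T_n\ge\lambda_0 .$$
By (5.2) and (5.3),
$$4\min_k\phi_k(x_n)\ge(T-\lambda_0)^2\operatorname{dist}(\xi,U)^2-(T+\lambda_0)^2\operatorname{dist}(\xi,W)^2 .$$
The right side is nonnegative by (5.1), because
$$(T-\lambda_0)(T_n+1)-(T+\lambda_0)(T_n-1)=2(T-\lambda_0T_n)\ge0.\qquad\square$$

**Theorem 5.1.** Let $\mathcal H=\mathcal G$ be infinite-dimensional, and let $K=LI$, $x_0=y_0=0$ and $\kappa\ge2$. Put
$$\delta_0:=1,\qquad\delta_n:=\prod_{k=1}^n\frac{k\kappa-1}{k\kappa+1}.$$
For every rule there exist a unit vector $x^\star$ and a maximally monotone operator $A$ with the following property. For $B=\partial\iota_{\{Lx^\star\}}$ and $y^\star=\eta\sigma Lx^\star$, we have $(x^\star,y^\star)\in\Omega$, and for all $n\ge0$,
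$$\frac{\|y_n-y^\star\|}{\|y_0-y^\star\|}\ge(n+1)\delta_n\ge\tfrac12(2n+1)^{1-2/\kappa}.\tag{5.4}$$
In particular, $\{y_n\}$ is unbounded if $\kappa>2$.

*Proof.* Put $T_n:=n\kappa$ and
$$q_n:=v_n-\kappa\sum_{k=1}^{n-1}z_k .$$
The rule determines $q_n$ from $x_0,\dots,x_{n-1}$.

*Step 1: the iterates.* We construct points $x_n$, finite-dimensional subspaces $U_n$ and centers $m_n\in U_n$. They define the nonempty closed sets
$$\Sigma_n:=\{m_n+e\mid e\perp U_n,\ \|e\|=\delta_n\}.$$
We maintain three properties:

1. $U_n$ contains $x_1,\dots,x_n$, $z_1,\dots,z_n$ and $q_1,\dots,q_{n+1}$.
2. $M_n(\xi)$ is monotone for every $\xi\in\Sigma_n$.
3. $\Sigma_n\subset\Sigma_{n-1}$ if $n\ge1$.

Start with $U_0=\operatorname{span}\{q_1\}$ and $m_0=0$. Given stage $n-1$, choose $e'\perp U_{n-1}$ with $\|e'\|^2=\delta_{n-1}^2-\delta_n^2$. Set
$$m_n=m_{n-1}+e',\qquad W=U_{n-1}+\mathbb Re',\qquad\Sigma'=\{m_n+e\mid e\perp W,\ \|e\|=\delta_n\}.$$
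Then $\Sigma'\subset\Sigma_{n-1}$.

Pick $\xi\in\Sigma'$. Its distances to $U_{n-1}$ and $W$ are $\delta_{n-1}$ and $\delta_n$, so (5.1) holds with equality. Lemma 5.1 gives $x_n\in W$ such that $M_n(\xi)$ is monotone. Every other $\xi'\in\Sigma'$ is the image of $\xi$ under an orthogonal map that fixes $W$ pointwise. Applied to both components, this map carries $M_n(\xi)$ onto $M_n(\xi')$. Hence $M_n(\xi')$ is monotone as well.

The rule now determines $z_n$ and $q_{n+1}$. Put $U_n=W+\operatorname{span}\{z_n,q_{n+1}\}$. Then $\Sigma_n\subset\Sigma'$, and the three properties hold.

*Step 2: the problem.* Since $\sum1/k=\infty$, we have $\delta_n\to0$. By completeness, the nested closed sets $\Sigma_n$ have a common point $x^\star$. It satisfies $\|x^\star\|=1$ and $\operatorname{dist}(x^\star,U_n)=\delta_n$ for all $n$.

The set $\bigcup_nM_n(x^\star)$ is monotone. By (F1), it lies in the graph of a maximally monotone operator $\hat A$. Define
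$$A(x):=\big(\hat A(x)-\kappa x^\star\big)/\tau .$$
Since $0\in\hat A(x^\star)$, we have $-Ly^\star=-\kappa x^\star/\tau\in A(x^\star)$. Also $B(Lx^\star)=\mathcal G$. Hence $(x^\star,y^\star)\in\Omega$.

*Step 3: the run.* On this problem $w_n=Lx^\star$, so
$$y_n=\eta\sigma L\Big(\sum_{k=1}^nz_k-nx^\star\Big).\tag{5.5}$$
Suppose that (1.1) has produced the points $x_1,\dots,x_{n-1}$ of Step 1. The next argument of $J_{\tau A}$ is then $q_n+(n-1)\kappa x^\star$. Its image is the unique $x$ with $q_n-x+n\kappa x^\star\in\hat A(x)$, and this is $x_n$. By induction, the run reproduces Step 1.

By (5.5), $y_n-y^\star\in U_n-(n+1)\eta\sigma Lx^\star$. Since $\|y_0-y^\star\|=\eta\sigma L$, the first inequality in (5.4) follows.

Finally, $\psi(t)=\log\frac{1+t}{1-t}$ is convex on $[0,1)$ and $\psi(0)=0$. As $2/\kappa\le1$,
$$-\log\delta_n=\sum_{k=1}^n\psi\Big(\frac1{k\kappa}\Big)\le\frac2\kappa\sum_{k=1}^n\psi\Big(\frac1{2k}\Big)=\frac2\kappa\log(2n+1).$$
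This gives the second inequality. $\square$

**Theorem 5.2 (Exact step size limit).** Let $\eta\in(0,2)$. In the class $\mathcal C$, let $B$ range either over all maximally monotone operators or over all subdifferentials.

(a) If $A$ ranges over all maximally monotone operators, then $\Gamma(\mathcal C,\eta)=2/\eta$.

(b) If $A$ ranges over all subdifferentials, then $\Gamma(\mathcal C,\eta)=+\infty$.

*Proof.* (a) By (3.1), $c\downarrow\eta$ as $\theta\downarrow0$. If $\gamma L^2<2/\eta$, then (3.2) holds with $\varepsilon=1$ and small $\theta$, and Theorem 4.1 applies. The upper bound follows from Theorem 5.1, since $B$ is a subdifferential there and weakly convergent sequences are bounded.

(b) For any $\tau,\sigma,\theta,\eta$, condition (3.2) holds for small $\varepsilon$, and Theorem 4.1 applies. $\square$

For fixed $\eta$, the supremum over $\theta$ of the bound in [8] is $2(2-\eta)$. This is smaller than $2/\eta$ by $2(1-\eta)^2/\eta$. So, for monotone inclusions, the range obtained in [8] is optimal among all rules exactly when $\eta=1$.

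## 6 Further discussions

### 6.1 Stationary linear rules and the limiting case

Call a rule *stationary linear* if there are fixed real numbers $\nu_j,\zeta_j$ such that, whenever $x_0=0$,
$$v_n=\sum_{j=1}^{n-1}\nu_jx_{n-j},\qquad z_n=\sum_{j=0}^{n-1}\zeta_jx_{n-j}.$$
Algorithm 3.1 and the rules in Section 1.1 are of this kind. For such rules the barrier appears already in the plane, and it includes $\kappa=2$. The proof uses transfer functions, as in the analysis of gradient methods in [20].

**Proposition 6.1.** Let $\mathcal H=\mathcal G=\mathbb R^2$ and $K=LI$. Suppose that a stationary linear rule converges whenever $A$ is linear and monotone and $B=\partial\iota_{\{Lx^\star\}}$ for some $x^\star$. Then $\kappa<2$.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $\tau A$ be multiplication by $a$, where $\operatorname{Re}a\ge0$, and take $x_0=0$. Define the formal power series
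$$X(t)=\sum_{n\ge1}x_nt^{n-1},\qquad Y(t)=1-\sum_{j\ge1}\nu_jt^j+\frac{\kappa t}{1-t}\sum_{j\ge0}\zeta_jt^j .$$
Then (1.1) reads
$$(Y(t)+a)X(t)=-\frac{\tau Ly_0}{1-t}+\frac{\kappa x^\star t}{(1-t)^2}.\tag{6.1}$$

First take $x^\star=0$ and $y_0=-1/(\tau L)$. Since $\{x_n\}$ is bounded, $1/(Y+a)=(1-t)X$ is holomorphic in the unit disc. This holds for every $a$ with $\operatorname{Re}a\ge0$. Thus $Y$ is meromorphic in the disc and omits the closed left half-plane. It has no poles, since near a pole it would take all sufficiently large values.

As $Y(0)=1$, Herglotz's theorem gives a probability measure $\pi$ on the unit circle with
$$Y(t)=\int\frac{s+t}{s-t}\,d\pi(s).$$
By dominated convergence, $(1-t)Y(t)\to2\pi(\{1\})$ as $t\uparrow1$.

Next take $a=0$, $y_0=0$ and $x^\star=1$. Then $x_n\to1$, so $(1-t)X(t)\to1$ as $t\uparrow1$. Equation (6.1) gives $\kappa=2\pi(\{1\})\le2$.

If $\kappa=2$, then $Y=(1+t)/(1-t)$. The first instance with $a=0$ then has $X=1/(1+t)$. Hence $x_n=(-1)^{n-1}$, which does not converge. $\square$

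### 6.2 Sharpness of the growth rate

The factor $(n+1)\delta_n$ in (5.4) is best possible for every $n$ on the problems considered there. Take the rule
$$v_1=0,\qquad v_{n+1}=v_n+\frac{2}{n\kappa+1}(x_n-v_n),\qquad z_n=\omega_n=(n+1)v_{n+1}-nv_n .$$
Let $K,B,y^\star$ and the starting point be as in Theorem 5.1, and let $A$ be any maximally monotone operator with $(x^\star,y^\star)\in\Omega$. Put $\hat A=\tau A+\kappa x^\star$. Then $x_n=J_{\hat A}(t_n)$, where $t_n=q_n+n\kappa x^\star$ satisfies
$$t_n-x^\star=(n\kappa-1)(x^\star-v_n),\qquad 2x_n-t_n-x^\star=(n\kappa+1)(v_{n+1}-x^\star).$$
The map $2J_{\hat A}-I$ is nonexpansive and fixes $x^\star$. By induction, $\|v_{n+1}-x^\star\|\le\delta_n$. By (5.5), $y_n-y^\star=\eta\sigma L(n+1)(v_{n+1}-x^\star)$. Hence
$$\|y_n-y^\star\|\le(n+1)\delta_n\|y_0-y^\star\|.$$

### 6.3 Step size schedules

Occasional long dual steps do not remove the barrier. Keep $\tau$ fixed, and replace $\eta,\sigma$ by prescribed positive sequences $\eta_n,\sigma_n$. Put $\kappa_n=\eta_n\sigma_n\tau L^2$, and suppose that for some number $\kappa$,
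$$\liminf_{n\to\infty}\frac1n\sum_{k\le n}\kappa_k>\kappa>2 .$$
Choose $T_1$ so large that $T_n:=T_1+\sum_{k<n}\kappa_k\ge n\kappa$ for all $n$. Repeat the proof of Theorem 5.1 with the same $\delta_n$ and with
$$q_n=v_n-\sum_{k<n}\kappa_kz_k,\qquad A=(\hat A-T_1x^\star)/\tau,\qquad y^\star=T_1x^\star/(\tau L).$$
Condition (5.1) still holds, because $T_n\ge n\kappa$. We obtain $\tau L\|y_n-y^\star\|\ge T_{n+1}\delta_n\to\infty$.

## 7 Conclusions

On general monotone inclusions, the step size limit of the basic scheme (1.1) is $\tau\sigma\|K\|^2=2/\eta$. No way of processing the primal iterates goes beyond it. When $A$ is a subdifferential, all step sizes are admissible for a suitable rule.

The second statement is not a claim of faster convergence, since our estimates involve $\varepsilon\tau$ in place of $\tau$. It shows that the admissible range of $\tau\sigma\|K\|^2$ cannot by itself rank algorithms for convex problems.

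Two finer questions remain open. We have not decided whether a nonstationary or nonlinear rule can converge at the single value $\kappa=2$. Nor have we decided whether such a rule can exceed $\kappa=2$ in a fixed finite dimension. Proposition 6.1 excludes both for stationary linear rules, already in the plane.
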